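\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\begin{document}

\title{On Self-Regulation of a Highest-Bidder-First Queue with Revisable Bids and a Fixed-Price Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a highest-bidder-first server that operates next to an uncongested service with a fixed price $c$. Customers arrive as a Poisson process, have private delay costs and cannot see the queue. While they wait, they may revise their bids or move to the fixed-price service. Suppose that service opportunities form a renewal process, that delay costs are bounded and continuously distributed, and that winning bids are published. We prove that, at every load and on every finite horizon, some equilibrium has the least social cost among all strategies based on this information. No toll or minimum bid is needed. Suppose further that service is exponential and that the delay costs and their density are bounded away from zero. Then the long-run cost rate of this equilibrium is within $O(\log c)$ of that of a fully informed controller, while at loads of one or more every oblivious routing loses $\Omega(\sqrt c)$. For identical customers and exponential service we find an explicit equilibrium in which the auction serves customers in order of arrival.
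\end{abstract}

\section{Introduction}

Consider a workshop that sells each production slot to the highest bidder, and a large contractor who does the same work at a list price. A buyer who tries the workshop does not know how many orders are pending there. After losing several slots, he has learnt that the backlog is probably long. He may now want to offer more, or to give up and go to the contractor. The other buyers are learning too, and since they arrived at different times, they have learnt different things. Our interest is in how such buyers bid, when they leave, and whether the two services end up being used well.

More formally, customers with private costs per unit delay arrive at a highest-bidder-first (HBF) server whose queue is hidden from them. A second service is available at a fixed price. A waiting customer may change his bid, or move to the second service, at any time. There is no dispatcher, and the operator of the HBF server need not know the arrival rate or the distribution of delay costs.

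The HBF queue is due to Kleinrock \cite{Kleinrock}, and its equilibrium bids were found in \cite{Lui,GH}. Hassin \cite{Hassin95} showed that bidding leads to socially optimal joining decisions in an unobservable M/M/1 queue; see also \cite{AM}. Bodas and Manjunath \cite{BM} placed a priced FIFO server next to the HBF server. They described an equilibrium in which the customers between two thresholds take the fixed price. Gao, Iyer and Topaloglu \cite{GIT} analyze such threshold equilibria together with price competition, and \cite{AKK} compares the two ways of selling for cloud services. In all of this work decisions are \emph{oblivious}: a customer picks a server and a bid once, knowing nothing about the state of the system.

Control that responds to the state can do much better than oblivious control \cite{Naor,KR}. The known ways of decentralizing it make the queue visible, either to the customers \cite{Hassin85} or to a seller who sets state-dependent reserve prices \cite{CC}. In auction theory, sequential first-price auctions are efficient for a fixed set of symmetric bidders \cite{MW}. When bidders arrive over time, Said \cite{Said} showed that sealed second-price auctions fail to be efficient, because different cohorts hold different beliefs. He restored efficiency with ascending auctions, in which the losers reveal their values.

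In this paper we drop obliviousness, but keep the queue hidden and the losing bids sealed. Unlike \cite{BM}, we take the fixed-price service to be uncongested. We first check that, with exponential service, the classical bids cease to be an equilibrium once they can be raised. We then prove the following.

\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, is that publishing the winning bids is enough for the system to regulate itself. For renewal service opportunities, a continuous type distribution and any finite horizon, there is an equilibrium that minimizes the social cost over all strategies with this information. The social cost counts delay costs and the fixed price, and treats bids as transfers.
\item For identical customers and exponential service, Theorem~\ref{thm:fifo} gives an explicit equilibrium that is optimal in the long run and needs no publication. Bids rise with the time waited, so the HBF queue becomes a FIFO queue.
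\item For the non-preemptive M/G/1 server of \cite{BM}, with no switching, Theorem~\ref{thm:mg1} gives explicit equilibrium bids for heterogeneous customers.
\item For exponential service, with types and their density bounded away from zero, Theorem~\ref{thm:gap} compares the equilibrium with a controller who sees every customer and every type. The long-run loss per unit time is at most logarithmic in the fixed price. At loads of one or more, oblivious routing loses a square root.
\end{itemize}

The main step is to show that the hidden queue is exactly equivalent to a market for a divisible good with random supply. Competitive prices in that market can then be converted into first-price bids. We use two known ideas. Players in a Poisson population share a common belief about the others \cite{Myerson}. In a priority queue, the waiting customers remain Poisson given the priorities of those already served, as shown for accumulating priorities in \cite{STZ}.

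Section~\ref{sec:prelim} describes the model and Section~\ref{sec:main} proves the main result. Section~\ref{sec:explicit} treats the explicit cases, Section~\ref{sec:gap} makes the comparison with full information, and a discussion follows.

\section{Notation and Preliminaries}
\label{sec:prelim}

Customers arrive during $[0,H)$ as a Poisson process of rate $\lambda$, and the system starts empty. The \emph{type} $\beta$ of a customer is his cost per unit delay. Types are i.i.d.\ with distribution $F$ on $[a,b]$, where $0\le a\le b<\infty$.

The HBF server holds auctions at times $t_1<t_2<\cdots$. These form a renewal process, independent of the arrivals, whose gaps are positive with distribution $G$ and mean $1/\mu$. Only auctions before $H$ count. Each waiting customer holds a sealed nonnegative bid, which he may change at any time. At an auction the highest bidder pays his bid and departs, served. Ties go to the earlier arrival and losers pay nothing. If nobody is waiting, the opportunity is lost.

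For exponential $G$ this is the preemptive M/M/1 queue in which customers are not told who is in service. For general $G$ it describes a server that releases one slot at a time.

The second service has price $c>0$ and a constant expected delay $D>0$. Its cost to type $\beta$ is
\[
\kappa(\beta)=c+\beta D.
\]
A customer may \emph{switch} to it, irrevocably, on arrival or at any later time. Those still waiting at time $H$ must switch.

The \emph{record} lists the times of past auctions and, for each, the winning bid or the fact that there was none. It is the only public information. A customer has a \emph{label} $\xi=(s,\beta,\omega)$, where $s$ is his arrival time and $\omega$ is a private uniform variable on $[0,1]$. The labels form a Poisson process $\mathcal N$ with intensity $m=\lambda\,ds\,dF\,d\omega$.

A \emph{strategy} is a measurable rule that gives the bid and the switching decision as functions of the label, the time and the record. It is an \emph{equilibrium} if, for almost every $(s,\beta)$, no other strategy gives a customer with these values a lower expected cost when everyone else follows it. Its \emph{social cost} is the expected total of all delay costs and all payments of $c$. Oblivious routing, with any priority order among the types, is a special case of a strategy.

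We use two standard facts. The first is the Mecke equation \cite[Ch.~4]{LP}: for measurable $f\ge0$,
\[
\E\sum_{\xi\in\mathcal N}f(\xi,\mathcal N\setminus\{\xi\})=\int\E f(\xi,\mathcal N)\,m(d\xi).
\]
In particular, each customer regards the others as a copy of $\mathcal N$. The second is the minimax theorem \cite{Sion}, applied with weak topologies. It says that a function on a product of two nonempty, bounded, closed, convex subsets of Hilbert spaces has a saddle point if it is affine and continuous in each argument.

Finally, we recall the classical bids \cite{Lui,GH}. Write $\lambda_\beta=\lambda(1-F(\beta))$. Suppose that $\lambda<\mu$, that $F$ is continuous, that nobody switches and that bids cannot be changed. In steady state, type $\beta$ bids
\begin{equation}
\label{eq:static}
X^0(\beta)=-\int_a^\beta v\,dW(v),
\end{equation}
where $W(v)$ is the mean delay of type $v$ when higher types have priority. For the preemptive M/M/1 queue, $W(v)=\mu/(\mu-\lambda_v)^2$.

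\section{Constructing an Optimal Equilibrium}
\label{sec:main}

The first candidate for an equilibrium is that everyone keeps the bid \eqref{eq:static}. It fails even if no record is published.

\begin{lemma}
\label{lem:static}
Let $G$ be exponential, let $\lambda<\mu$, and let $F$ have a continuous positive density on $[a,b]$. Consider the steady state in which all customers hold the bids \eqref{eq:static}. For any $\beta\in(a,b)$ and $t>2W(\beta)$, a customer of type $\beta$ gains by raising his bid slightly after waiting for time $t$.
\end{lemma}

\begin{IEEEproof}
Choose $\beta'>\beta$ with $\lambda_\beta-\lambda_{\beta'}=\delta$. Let $\tau\ge\tau'$ be his delays, on the same sample path, under the constant bids $X^0(\beta)$ and $X^0(\beta')$. Suppose that he changes from the first bid to the second after time $t$. His delay is then at most $\tau$, and it equals $\tau'$ when $\tau'>t$.

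On that event, all customers with types in $(\beta,\beta')$ who arrived during his first $t$ time units are still present at $\tau'$. Their number has mean $\delta t$ and is independent of $\tau'$. Under the lower bid, each would delay him by a busy period of mean $1/(\mu-\lambda_\beta)$. He therefore saves at least
\[
\beta\delta t\,\Prob(\tau'>t)/(\mu-\lambda_\beta).
\]
By \eqref{eq:static}, his extra payment is
\[
2\beta\delta W(\beta)\,\Prob(\tau>t)/(\mu-\lambda_\beta)+o(\delta).
\]
As $\delta\downarrow0$ we have $\tau'\uparrow\tau$, so $\Prob(\tau'>t)\to\Prob(\tau>t)>0$. The saving is the larger quantity for small $\delta$.
\end{IEEEproof}

To find an equilibrium, we first describe the hidden queue under an arbitrary strategy. Attach a \emph{shadow} to every label, whether or not a customer with that label arrives. The shadow follows the strategy, reads the actual record and affects nothing. It counts as served when its bid beats those of all actual customers with other labels.

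Let $K_n$ be the set of shadows waiting at auction $n$, and put $\Lambda_n=m(K_n)$. Order $K_n$ by decreasing bid and then by arrival time. The \emph{position} of a label is the mass of the labels of $K_n$ ahead of it. Let $Z_n$ be the position of the actual winner. If there is no winner, let $Z_n$ be $\Lambda_n$ plus an independent unit exponential variable, which is used only in the analysis.

\begin{lemma}
\label{lem:scan}
Under any strategy, the following hold up to null sets.
\begin{enumerate}
\item The $Z_n$ are independent unit exponential variables, independent of the auction times.
\item The shadows served at auction $n$ are those with position below $Z_n$. Their mass is $\min(Z_n,\Lambda_n)$.
\item The record and the paths of the shadows up to time $t$ are determined by the pairs $(t_n,Z_n)$ with $t_n\le t$.
\item The social cost is the $m$-integral of the expected delay and switching costs of the shadows. The expected number of waiting customers in any set of labels is the expected mass of waiting shadows in that set.
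\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Condition on the auction times. At auction $n$, examine $K_n$ in order until a point of $\mathcal N$ is found. That point is the winner. The labels examined at earlier auctions belong to shadows already served, so none of them lies in $K_n$.

Assume inductively that, given everything found so far, $\mathcal N$ is Poisson with intensity $m$ on the unexamined labels. Arrival times have no atoms, so the position map carries $m$ on $K_n$ to Lebesgue measure on $[0,\Lambda_n]$. Hence $Z_n$ is a unit exponential variable whatever the past. By the strong Markov property, $\mathcal N$ is again Poisson on the labels left unexamined. This proves 1) and 2).

The bid is a nonincreasing function of the position, and this function is determined by the past. Thus $Z_n$ determines the winning bid, and 3) follows by induction.

A customer added to $\mathcal N$ does not alter the record before he departs, so his path is that of his shadow. The Mecke equation now gives 4).
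\end{IEEEproof}

The shadows thus form a fluid that arrives at a constant rate and is offered a random supply $Z_n$ at time $t_n$. The law of the supply does not depend on the strategy. We now study this fluid market on its own. Let $\mathcal F_t$ be generated by the pairs $(t_n,Z_n)$ with $t_n\le t$, and write
\[
\phi_n=(t_1,Z_1,\ldots,t_{n-1},Z_{n-1},t_n).
\]

A \emph{plan} for arrival time $s$ has two parts. The first is an adapted right-continuous process $w(t)\ge0$ on $[s,H)$, the probability of still waiting. The second is a sequence of $\mathcal F_{t_n}$-measurable variables $q_n\ge0$, the probabilities of service at each auction, which vanish unless $s<t_n<H$. We require $w(t)+\sum_{t_n\le t}q_n$ to be nonincreasing and at most one. The cost of the plan to type $\beta$, excluding bids, is
\[
J_\beta(w,q)=\E\Big[\beta\int_s^H w(t)\,dt+\kappa(\beta)\Big(1-\sum_nq_n\Big)\Big].
\]

An \emph{allocation} $x$ assigns a plan measurably to each $(s,\beta)$. Its cost is $J(x)=\int J_\beta\,dm$, and its demand at auction $n$ is $d_n=\int q_n\,dm$. It is \emph{feasible} if $d_n\le Z_n$ for all $n$. By Lemma~\ref{lem:scan}, averaging the shadows over $\omega$ turns any strategy into a feasible allocation whose cost is the social cost of the strategy.

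For an allocation, $\Lambda_n=\int w(t_n-)\,dm$ is the mass waiting at auction $n$. Let $\Lambda_n(\beta)$ be the part of it with type above $\beta$. A \emph{price system} $\pi$ is a sequence of $\mathcal F_{t_n}$-measurable variables $\pi_n\in[0,\kappa(b)+1]$.

\begin{lemma}
\label{lem:market}
Let $F$ be continuous and $H<\infty$. There are an allocation $x$ and a price system $\pi$ with the following properties, up to null sets.
\begin{enumerate}
\item The plan of each $(s,\beta)$ minimizes $J_\beta(w,q)+\E\sum_n\pi_nq_n$.
\item We have $d_n=\min(Z_n,\Lambda_n)$. Also $\pi_n>0$ if $Z_n<\Lambda_n$, and $\pi_n=0$ if $Z_n>\Lambda_n$.
\item We have $q_n=w(t_n-)$ if $\Lambda_n(\beta)<Z_n$, and $q_n=0$ otherwise.
\item Given $\phi_n$, the price $\pi_n$ is a nonincreasing function of $Z_n$.
\item Both $x$ and $\pi$ depend on each $Z_n$ only through $\min(Z_n,\Lambda_n)$.
\end{enumerate}
Moreover, $x$ minimizes $J$ over the feasible allocations.
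\end{lemma}

\begin{IEEEproof}
Define
\[
L(x,\pi)=J(x)+\E\sum_{t_n<H}\pi_n(d_n-Z_n).
\]
The expected number of auctions is finite. Hence allocations and price systems form bounded convex subsets of $L^2$ spaces over finite measures. These sets are closed, because the constraints survive almost everywhere limits once a right-continuous version of $w$ is chosen. The function $L$ is affine and continuous in each argument, so it has a saddle point $(x,\pi)$, with $x$ minimizing and $\pi$ maximizing. We show that every saddle point satisfies 1)--4), and then select one that satisfies 5).

\emph{Step 1: individual optimality and feasibility.} The minimization over $x$ separates across $(s,\beta)$, which gives 1). On the event $d_n>Z_n$, maximization forces $\pi_n=\kappa(b)+1$. At that price switching is strictly cheaper than service, so $d_n=0$. The event is therefore null. On the event $d_n<Z_n$, maximization forces $\pi_n=0$. Hence
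\begin{equation}
\label{eq:slack}
d_n\le Z_n,\qquad \pi_nd_n=\pi_nZ_n.
\end{equation}
For any feasible $x'$ it follows that
\[
J(x')\ge L(x',\pi)\ge L(x,\pi)=J(x).
\]

\emph{Step 2: higher types are served first.} Let $U_n(\beta)$ be the least expected remaining cost, including prices, of type $\beta$ when he is unserved just after auction $n$, given $\mathcal F_{t_n}$. It is an infimum of affine functions of $\beta$ with nonnegative intercepts. Each slope is an expected remaining delay. The customer must either switch or wait for the next auction, so each slope is at least $\int\min(D,t)\,dG(t)>0$. Thus $U_n$ is strictly increasing, and it is positive for $\beta>0$.

By 1), waiting types with $U_n(\beta)>\pi_n$ are served at auction $n$, and those with $U_n(\beta)<\pi_n$ are not. At most one type is indifferent, and it has no mass. So the customers served are exactly the waiting types above a cutoff, and all are served if $\pi_n=0$. Together with \eqref{eq:slack}, this gives 2) and 3).

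\emph{Step 3: the price falls with the supply.} Fix $\phi_n$. This fixes the fluid waiting just before $t_n$, and the later pairs $(t_j,Z_j)$ are independent of $Z_n$. When $Z_n=z$, write $\pi_j^z$ and $d_j^z$ for the prices and demands. Write $C(z)$ for the expected cost of $x$ from $t_n$ onward, excluding prices.

The continuation that $x$ uses when $Z_n=z'$ is also available to the customers when $Z_n=z$. For almost every $(\phi_n,z,z')$ we therefore have
\[
C(z)+\E\sum_{j\ge n}\pi_j^zd_j^z\le C(z')+\E\sum_{j\ge n}\pi_j^zd_j^{z'},
\]
where the expectations are over the later pairs. Indeed, if this failed for some $z'$ on a set of $(\phi_n,z)$ of positive probability, substituting that continuation on the set would lower $L(\cdot,\pi)$.

By \eqref{eq:slack}, $\pi_j^zd_j^{z'}\le\pi_j^zZ_j=\pi_j^zd_j^z$ for $j>n$. Also $\pi_n^zd_n^z=\pi_n^zz$ and $d_n^{z'}\le z'$. Hence
\[
C(z)-C(z')\le\pi_n^z\,(z'-z).
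\]
Adding the same inequality with $z$ and $z'$ exchanged gives $(\pi_n^z-\pi_n^{z'})(z'-z)\ge0$. This is 4).

\emph{Step 4: unused supply can be ignored.} Fix $n$. Let $P$ be the conditional expectation that averages over $Z_n$ on the event $Z_n>\Lambda_n$, keeping all other coordinates fixed, and does nothing off that event. It maps allocations to allocations and price systems to price systems, and it preserves $J$. We have $PZ_j=Z_j$ for $j\ne n$. By 2), $Pd_n=d_n$ and $P\pi_n=\pi_n$.

It follows that $Px$ is feasible, so $\max_{\pi'}L(Px,\pi')=J(x)$. Since $P$ is self-adjoint, every allocation $x'$ satisfies
\[
L(x',P\pi)=L(Px',\pi)\ge J(x).
\]
Hence $(Px,P\pi)$ is again a saddle point.

Apply this operation for $n=1,2,\ldots$ in turn, each time with the current $\Lambda_n$. The $n$th operation changes nothing before $t_n$ and preserves the invariances already obtained. There are finitely many auctions almost surely, so the sequence converges pointwise and hence in $L^2$. Its limit is a saddle point that satisfies 5).
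\end{IEEEproof}

We can now state the main result. Write $\pi_n(z)$ for the price of Lemma~\ref{lem:market} when $Z_n=z$, suppressing $\phi_n$, and define
\begin{equation}
\label{eq:bid}
X_n(z)=\int_0^\infty\pi_n(z+y)\,e^{-y}\,dy,\qquad 0\le z\le\Lambda_n.
\end{equation}
This is the expected price given that the supply reaches position $z$.

\begin{theorem}
\label{thm:main}
Let $F$ be continuous and $H<\infty$, and let $\lambda$, $G$, $c$ and $D$ be arbitrary. Take $(x,\pi)$ from Lemma~\ref{lem:market}. Let a waiting customer with label $(s,\beta,\omega)$ bid $X_n(\Lambda_n(\beta))$ at auction $n$, and let him switch as soon as his plan has $w(t)\le\omega$. Then:
\begin{enumerate}
\item This rule needs only the label, the time and the record, and each auction is won by the highest waiting type.
\item It is an equilibrium.
\item Its social cost is the minimum over all strategies.
\end{enumerate}
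\end{theorem}

\begin{IEEEproof}
The function $X_n$ is absolutely continuous, and $X_n'(z)=X_n(z)-\pi_n(z)$ almost everywhere. By Lemma~\ref{lem:market}, $\pi_n$ is nonincreasing, positive below $\Lambda_n$ and zero above it. Hence $X_n(z)<\pi_n(z)$ for almost every $z<\Lambda_n$. So $X_n$ decreases strictly to $X_n(\Lambda_n)=0$.

Assume inductively that the shadows have followed $x$ before auction $n$, and that the record has revealed $\min(Z_j,\Lambda_j)$ for all $j<n$. By part 5) of Lemma~\ref{lem:market}, every customer can compute $X_n$ and $\Lambda_n(\cdot)$. Since $X_n$ is strictly decreasing, the position of a waiting type $\beta$ is $\Lambda_n(\beta)$.

The shadows served are then those with $\Lambda_n(\beta)<Z_n$, as $x$ prescribes. The winning bid is $X_n(Z_n)$ if $Z_n<\Lambda_n$, and there is none otherwise. So the record reveals $\min(Z_n,\Lambda_n)$. Each customer can now compute $w$ until the next auction, and the switching rule keeps him waiting with probability $w(t)$.

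This completes the induction and proves 1). The strategy induces the allocation $x$, and every strategy induces a feasible allocation. Hence 3) follows from Lemma~\ref{lem:market}.

For 2), add a customer $(s,\beta)$ who behaves in any way, and let the $Z_n$ be generated by the others. He does not affect the others before he departs, so his behavior defines a plan $(w,q)$. At auction $n$ his information is a function of $\phi_n$ and his label, and is independent of $Z_n$.

If he bids $X_n(z)$ with $z\in[0,\Lambda_n]$, he wins exactly when $Z_n>z$, up to a null event. By \eqref{eq:bid}, his expected payment at this auction is
\[
e^{-z}X_n(z)=\E\big[\pi_n\mathbf 1\{Z_n>z\}\mid\phi_n\big].
\]
Every other bid exceeds $X_n(0)$, which already wins surely, and so only costs more. His total expected cost is therefore at least
\[
J_\beta(w,q)+\E\sum_n\pi_nq_n,
\]
with equality if he never bids above $X_n(0)$. For almost every $(s,\beta)$, the prescribed strategy attains equality and produces the plan that minimizes this expression. No deviation is profitable.
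\end{IEEEproof}

\begin{remark}
The two thresholds of \cite{BM} reappear here, and they now move with the record. At the prices $\pi$, the least remaining cost $U_t(\beta)$ at time $t$ is concave in $\beta$ and at most $\kappa(\beta)$. So $\kappa-U_t$ is convex and nonnegative, and its zeros form an interval, possibly empty. These are the types for which switching at time $t$ is optimal at those prices.
\end{remark}

\section{Two Cases with Explicit Bids}
\label{sec:explicit}

First let $G$ be exponential and let all customers have the same type $a>0$. Put
\[
k=c+aD,\qquad r=\mu k/a,\qquad \eta=\lambda-\mu.
\]
We assume $r>1$, since otherwise even an empty HBF queue is not worth joining. Let $T>0$ be the unique solution of
\begin{equation}
\label{eq:T}
r=1+\lambda T+\lambda^2\int_0^T(T-u)e^{\eta u}\,du.
\end{equation}
For $0\le y\le T$, define
\begin{align*}
g(y)&=\frac a\mu\Big(1+\lambda\int_0^{T-y}e^{\eta u}\,du\Big),\\
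X(y)&=\lambda\int_0^yg(u)\,du,
\end{align*}
and put $\gamma=\eta k+a(1+\lambda T)$.

\begin{theorem}
\label{thm:fifo}
Let $G$ be exponential, let all types equal $a>0$, and let $r>1$. Consider the strategy of bidding $X(y)$ after waiting for time $y$ and switching when $y=T$. It serves customers in order of arrival.
\begin{enumerate}
\item For $H=\infty$ it is an equilibrium, whether or not the record is published.
\item For $H<\infty$ its social cost is at most $\gamma H+k\lambda T$, while every strategy costs at least $\gamma H$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The order of service follows because $X$ is strictly increasing. Put $U=X+g$. Direct differentiation gives
\begin{equation}
\label{eq:U}
U'(y)=\mu g(y)-a=a\lambda\int_0^{T-y}e^{\eta u}\,du,
\end{equation}
and \eqref{eq:T} says that $U(T)=k$. So $U$ is increasing and concave, with $U'(T)=0$. Since $X'=\lambda(U-X)$ and $X(0)=0$,
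\begin{equation}
\label{eq:XU}
X(y)=\int_0^y\lambda e^{-\lambda(y-u)}U(u)\,du.
\end{equation}
Define $\Gamma(y)=a\lambda y+\lambda U(y)-\mu X(y)$. By \eqref{eq:U}, $\Gamma'=0$ on $[0,T]$. Evaluating at $T$ gives, on that interval,
\begin{equation}
\label{eq:gamma}
\Gamma(y)=a+a\lambda y+\eta U(y)+U'(y)=\gamma.
\end{equation}

Under the stated strategy, the waiting shadows are those that arrived in the last $Y(t)$ time units. The process $Y$ grows at unit rate until it reaches $T$. At an auction it jumps to $(Y-Z_n/\lambda)^+$.

To prove 1), add a customer who may even observe $Y$. A bid of $X(Y)$ wins surely, so he need only consider bids $X(y)$ with $y\le Y$. Let $M$ be the cost he has incurred, plus $U(Y)$ while he is waiting. At an auction, $U(Y)$ is replaced by his bid if he wins and by the new value of $U(Y)$ if he loses. By \eqref{eq:XU}, the mean of the replacement is
\[
e^{-\lambda(Y-y)}X(y)+\int_y^Y\lambda e^{-\lambda(Y-u)}U(u)\,du=X(Y).
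\]
The drift of $M$ is thus $a+U'(Y)-\mu g(Y)$, which is zero by \eqref{eq:U}. Switching raises $M$ by $k-U(Y)\ge0$.

A strategy with infinite expected delay has infinite cost. For any other strategy, optional stopping shows that his expected cost is at least $\E U(Y(s))$. Under the stated strategy his waiting time never exceeds $Y$, and he switches only when $Y=T$. So he attains this bound.

To prove 2), take any strategy and let $\lambda Y(t)$ be the mass of waiting shadows. For $y>T$, set $U(y)=k$ and extend $X$ by \eqref{eq:XU}. There $X\ge X(T)=k-a/\mu$, so $\Gamma'=\lambda(a-\mu(k-X))\ge0$. Thus $\Gamma\ge\gamma$ everywhere.

Put $\Psi(y)=\lambda\int_0^yU$. Arrivals raise $\Psi(Y)$ at rate $\lambda U(Y)$. By \eqref{eq:XU}, an auction lowers it by $X(Y)$ on average. Each unit of mass that switches costs $k$ and lowers it by at most $k$. Hence the accumulated cost plus $\Psi(Y)$ has drift at least $\Gamma(Y)\ge\gamma$, with equality under the stated strategy.

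The cost of the final switching is $k\lambda Y(H)$. This is at least $\Psi(Y(H))$, and under the stated strategy it is at most $k\lambda T$. Both bounds follow.
\end{IEEEproof}

Next consider the server of \cite{BM}, a non-preemptive M/G/1 queue whose service times are positive with mean $1/\mu$ and finite variance. A customer who finds it idle starts at once, as the only bidder. An auction is held at each service completion. Here $\lambda$ and $F$ describe the customers who join this server, $H=\infty$, and nobody switches. We count delay until service starts, and $W$ in \eqref{eq:static} is the corresponding mean wait.

Let $A_u(t)$ be the time since the server was last idle or last began serving a type at most $u$. Define
\[
h(u)=\int_0^u\frac{dv}{\mu-\lambda_v}.
\]

\begin{theorem}
\label{thm:mg1}
For this server, let $\lambda<\mu$, let $F$ be continuous and let the record be published. It is an equilibrium for type $\beta$ to hold, at time $t$, the bid
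\begin{equation}
\label{eq:mg1}
X(\beta,t)=\lambda\int_a^\beta h(u)A_u(t)\,dF(u).
\end{equation}
Higher types are served first, and each bid rises linearly while its owner waits. In steady state, every type has the same mean delay and mean payment as under \eqref{eq:static}.
\end{theorem}

\begin{IEEEproof}
At a service completion all the $A_u$ are positive, so the bid is strictly increasing in $F(\beta)$. By induction, the highest type wins and the record determines $A_u$ for $F$-almost every $u$.

Service times are independent of the labels, so the examination argument of Lemma~\ref{lem:scan} applies. The unexamined labels of type $u$ are those that arrived in the last $A_u$ time units. Given the record, the waiting types are therefore Poisson with intensity $\lambda A_u\,dF(u)$.

Add a customer of type $\beta$ who finds the server busy. At auction $n$, let $\Phi_n$ be the sum of $h(\min(u,\beta))$ over the types $u$ of the other bidders. If he loses, the winner removes at most $h(\beta)$ from this sum, and exactly $h(\beta)$ if the winner's type is higher. The arrivals during the ensuing service add on average
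\[
\frac1\mu\int_0^\beta\frac{\lambda_v}{\mu-\lambda_v}\,dv=h(\beta)-\frac\beta\mu.
\]
So $\beta t_n+\Phi_n$ is a submartingale until he wins, and a martingale if he loses only to higher types. He wins by the end of the others' busy period, so optional stopping applies.

Given that he wins with the bid $X(v,t_n)$, the conditional mean of $\Phi_n$ is
\[
\lambda\int_a^vh(\min(u,\beta))A_u\,dF(u)\le X(v,t_n),
\]
with equality for $v=\beta$. Bids above $X(b,t_n)$ only cost more. Hence his expected cost is at least $\E[\beta R+\Phi]$, where $R$ is the time to his first auction and $\Phi$ is the sum at that auction. Bidding \eqref{eq:mg1} attains this bound. If he finds the server idle, his cost is zero and we put $R=\Phi=0$.

Let $N_v$ be the number of other bidders with type above $v$ at his first auction. In steady state the bound equals
\[
\int_0^\beta\E\Big[R+\frac{N_v}{\mu-\lambda_v}\Big]dv=\int_0^\beta W(v)\,dv,
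\]
which is $X^0(\beta)+\beta W(\beta)$. The order of service is the classical one, so the mean delays agree, and hence so do the mean payments.

Finally, while he waits the server is busy and starts no lower type. So $A_u$ grows at unit rate for all $u\le\beta$, and his bid is linear in time.
\end{IEEEproof}

\begin{remark}
Suppose that customers choose between the two servers of \cite{BM} obliviously and irrevocably, and see the record only after joining. By Theorem~\ref{thm:mg1}, every equilibrium routing of that model remains one with revisable bids. The bids in Theorems~\ref{thm:fifo} and~\ref{thm:mg1} never fall, so both equilibria also survive if bids may only be raised.
\end{remark}

\section{Comparison with Full Information}
\label{sec:gap}

Theorem~\ref{thm:main} compares the equilibrium with strategies that cannot see the queue. We now compare it with a controller who sees all past arrivals and their types, chooses whom to serve, and may move any customer to the fixed-price service at any time. Let $J^*$ be the infimum of the social costs of such controllers, and let $J^E$ be the social cost of the equilibrium of Theorem~\ref{thm:main}.

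\begin{theorem}
\label{thm:gap}
Let $G$ be exponential, let $a>0$, and let $F$ have a density that is at least $f_0>0$ on $[a,b]$. Assume that $r=\mu(c+aD)/a>1$, and put
\[
\Delta=a+\lambda(b-a)D+\Big(a+\frac2{f_0}\Big)\ln r.
\]
\begin{enumerate}
\item For every $\lambda$ and every $H<\infty$,
\[
J^E\le J^*+\Delta H+(c+aD)r.
\]
\item If $\lambda\ge\mu$, the long-run cost per unit time of every stationary oblivious routing exceeds $\limsup_{H\to\infty}J^E/H$ by at least $(2-\sqrt2)\,a\sqrt r-\Delta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We use $k$, $\eta$, $T$, $U$ and $\gamma$ from Theorem~\ref{thm:fifo} and its proof, and put $\nu=\min(\lambda,\mu)$. From \eqref{eq:T},
\begin{equation}
\label{eq:Tbounds}
1+\lambda T\le r,\qquad \eta^+T\le\ln r.
\end{equation}
The second bound holds because, for $\eta>0$, replacing the factors $\lambda$ in \eqref{eq:T} by the smaller $\eta$ turns the right side into $e^{\eta T}$.

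\emph{An upper bound on $J^E$.} By Theorem~\ref{thm:main}, it suffices to bound the cost of one strategy. Let each customer bid his type. Let an arrival switch at once if the mass of waiting shadows is $\lambda T$, and let nobody else switch before $H$. This mass can be computed from the record, and it evolves as it does under the strategy of Theorem~\ref{thm:fifo}. If everyone were charged as type $a$, the cost would be at most $\gamma H+k\lambda T$.

The true types add at most $\lambda(b-a)DH$ at the fixed-price service. They also add waiting cost at rate $\int_a^b\E N_v(t)\,dv$, where $N_v(t)$ counts the waiting types above $v$. By Lemma~\ref{lem:scan}, $\E N_v(t)\le\lambda T$. If $\lambda_v<\mu$, comparison with an M/M/1 queue also gives $\E N_v(t)\le\lambda_v/(\mu-\lambda_v)$. Substituting $u=\lambda_v$ bounds the added rate by
\begin{align*}
&\frac1{\lambda f_0}\Big[\eta^+\lambda T+\int_0^\nu\min\Big(\lambda T,\frac u{\nu-u}\Big)du\Big]\\
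&\qquad=\frac{\eta^+\lambda T+\nu\ln(1+\lambda T)}{\lambda f_0}\le\frac{2\ln r}{f_0}.
\end{align*}
Therefore
\begin{equation}
\label{eq:upper}
J^E\le\Big(\gamma+\lambda(b-a)D+\frac{2\ln r}{f_0}\Big)H+kr.
\end{equation}

\emph{A lower bound on $J^*$.} Charging everyone as type $a$ only lowers the cost. Put $u_0=0$ and $u_j=U((j-1)/\nu)$ for $j\ge1$, and let $\Theta(j)=u_1+\cdots+u_j$. Let $N$ be the number of waiting customers. Moving one of them costs $k\ge u_N$. Hence, when $N=j$, the accumulated cost plus $\Theta(N)$ has drift at least
\[
aj+\lambda u_{j+1}-\mu u_j.
\]
For $j=0$ this is $\lambda U(0)=\gamma$. For $j\ge1$, put $y=j/\nu$. The extended function $U$ is nondecreasing and concave, and $\mu\ge\nu$. So \eqref{eq:gamma} gives
\begin{align*}
\lambda u_{j+1}-\mu u_j&=\eta U(y)+\mu\big(U(y)-U(y-1/\nu)\big)\\
&\ge\eta U(y)+U'(y)\\
&=\gamma-a-a\lambda\min(y,T).
\end{align*}
Since $aj\ge a\nu\min(y,T)$, the drift is at least $\gamma-a-a\eta^+T$. The final switching costs $kN\ge\Theta(N)$. By \eqref{eq:Tbounds},
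\[
J^*\ge(\gamma-a-a\ln r)H.
\]
Together with \eqref{eq:upper}, this proves 1).

\emph{Oblivious routing.} Such a routing sends a Poisson stream of some rate $u$ to the HBF server. Its long-run cost rate is infinite if $u\ge\mu$. Otherwise it is at least
\[
\frac{au}{\mu-u}+k(\lambda-u)\ge\eta k+2a\sqrt r-a,
\]
by the inequality of arithmetic and geometric means. For $\eta\ge0$, \eqref{eq:T} gives $r\ge(1+\lambda T)^2/2$, so $\gamma\le\eta k+a\sqrt{2r}$. Comparing with \eqref{eq:upper} proves 2).
\end{IEEEproof}

\textbf{Example:} Take identical customers and exponential service, with $\lambda=\mu=a=1$ and $c+D=61$. Then \eqref{eq:T} gives $T=10$. A customer who has waited for time $y$ bids $11y-y^2/2$, and he switches when his bid reaches $60$. The social cost per unit time is $\gamma=11$.

A controller who sees the queue caps its length at some $n$, as in \cite{Naor}, and incurs $n/2+61/(n+1)$. The minimum is about $10.55$, at $n=10$. The best oblivious routing incurs $2\sqrt{61}-1\approx14.62$. Customers who know only how long they have waited thus recover about $89\%$ of the value of seeing the queue.

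\section{Discussion}

With fixed bids, an HBF queue is known to regulate the average demand placed on it. We have shown that, with revisable bids and published winning bids, it can also regulate demand as congestion rises and falls. Poisson arrivals are essential to our proof. They make the record a sufficient statistic for the hidden queue, so a customer who has waited long knows no more about his rivals than one who has just arrived.

Theorem~\ref{thm:main} exhibits one optimal equilibrium, and we do not claim that every equilibrium is optimal. It also assumes that the fixed-price service is uncongested. If that service has a queue of its own, a customer who switches delays others there, and it would be interesting to know how much a constant price then loses. A second open question is the form of the equilibrium when customers are heterogeneous and no record is published.

\begin{thebibliography}{99}

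\bibitem{Kleinrock} L.~Kleinrock, ``Optimum bribing for queue position,'' \emph{Operations Research}, vol.~15, 1967.

\bibitem{Lui} F.~T. Lui, ``An equilibrium queuing model of bribery,'' \emph{Journal of Political Economy}, vol.~93, 1985.

\bibitem{GH} A.~Glazer and R.~Hassin, ``Stable priority purchasing in queues,'' \emph{Operations Research Letters}, vol.~4, 1986.

\bibitem{Hassin95} R.~Hassin, ``Decentralized regulation of a queue,'' \emph{Management Science}, vol.~41, 1995.

\bibitem{AM} P.~Af\`eche and H.~Mendelson, ``Pricing and priority auctions in queueing systems with a generalized delay cost structure,'' \emph{Management Science}, vol.~50, 2004.

\bibitem{BM} T.~Bodas and D.~Manjunath, ``On threshold routing in a service system with highest-bidder-first and FIFO services,'' arXiv:1611.05014, 2016.

\bibitem{GIT} J.~Gao, K.~Iyer and H.~Topaloglu, ``When fixed price meets priority auctions: Competing firms with different pricing and service rules,'' \emph{Stochastic Systems}, vol.~9, 2019.

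\bibitem{AKK} V.~Abhishek, I.~A. Kash and P.~Key, ``Fixed and market pricing for cloud services,'' arXiv:1201.5621, 2012.

\bibitem{Naor} P.~Naor, ``The regulation of queue size by levying tolls,'' \emph{Econometrica}, vol.~37, 1969.

\bibitem{KR} J.~Kim and R.~S. Randhawa, ``The value of dynamic pricing in large queueing systems,'' \emph{Operations Research}, vol.~66, 2018.

\bibitem{Hassin85} R.~Hassin, ``On the optimality of first come last served queues,'' \emph{Econometrica}, vol.~53, 1985.

\bibitem{CC} Y.-K. Che and A.~B. Choi, ``Optimal auction design for dynamic stochastic environments: Myerson meets Naor,'' arXiv:2505.22862, 2025.

\bibitem{MW} P.~Milgrom and R.~Weber, ``A theory of auctions and competitive bidding, II,'' in \emph{The Economic Theory of Auctions}, P.~Klemperer, Ed. Edward Elgar, 2000.

\bibitem{Said} M.~Said, ``Auctions with dynamic populations: Efficiency and revenue maximization,'' \emph{Journal of Economic Theory}, vol.~147, 2012.

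\bibitem{Myerson} R.~B. Myerson, ``Population uncertainty and Poisson games,'' \emph{International Journal of Game Theory}, vol.~27, 1998.

\bibitem{STZ} D.~A. Stanford, P.~Taylor and I.~Ziedins, ``Waiting time distributions in the accumulating priority queue,'' \emph{Queueing Systems}, vol.~77, 2014.

\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol.~8, 1958.

\end{thebibliography}

\end{document}
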